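# Sorting in $\mathbb R^d$ and the Price of Consistent Transport Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

On the real line, sorting each measure once solves every optimal transport problem between the measures. Expected sliced transport (EST) imitates this in $\mathbb R^d$. Its plans are the pairwise marginals of one joint coupling of all measures, so their cost is a metric. We call such a family of plans *consistent*, and we determine how closely its cost can approximate the Wasserstein distance $W_1$ in every fixed dimension $d\ge2$.

For clouds of $N$ equally weighted points, the best distortion is $\Theta_d(\log N)$. It is attained by a random rule that sorts each cloud separately and matches points of equal rank. A variant has distortion $O(\log^4N)$ in all dimensions. For $N$ atoms with arbitrary weights, the best distortion is $\Theta(N)$: every consistent family loses a factor $1+(N-1)/\pi$, and EST is optimal up to a factor of 4. A polynomial loss remains even if no plan is required. Every embedding of planar $N$-atom measures into $L_1$ has distortion at least $N^{1/5}/30$, where previous lower bounds were logarithmic.

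## 1 Introduction

Optimal transport (OT) provides both a distance between probability measures and a plan that matches them. In applications the measures are usually discrete. They may be point clouds with equal weights, or weighted "signatures" such as those for which the earth mover's distance was introduced in image retrieval (Rubner et al., 2000).

Comparing many measures is expensive, since every pair needs its own linear program. Dimension one is the exception, and sliced distances exploit it through projections (Rabin et al., 2011). Rowland et al. (2019) and Mahey et al. (2023) used the matching of projected clouds as a plan in the original space. Liu et al. (2024) extended this to general discrete measures, averaged over directions to obtain the EST plan, and proved that its cost is a metric. Tanguy et al. (2025) studied the construction for arbitrary measures.

The triangle inequality for EST has a structural reason: all measures are realized on one probability space. The same holds for Hilbert curve plans (Li et al., 2024) and for plans composed through a reference measure (Wang et al., 2013). Such joint couplings go back to Kleinberg and Tardos (2002) and Charikar (2002). Li and Anantharam (2019) showed that their distortion is $O(\sqrt d\log\Delta)$ on a grid of side $\Delta$, and is unbounded on the whole plane.

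The related upper bounds for embeddings into $L_1$ also depend on the grid (Indyk and Thaper, 2003; Andoni et al., 2008). The lower bounds of Khot and Naor (2006), Naor and Schechtman (2007), Gartland and Ostrovskii (2026) and Gartland et al. (2026) are at most logarithmic in the number of atoms.

This leaves two questions. **Can point clouds in $\mathbb R^d$ be sorted so that matching by rank is nearly optimal for every pair?** And **how accurate can a construction of this kind be for general discrete measures?** We show that the two answers differ exponentially.

The contributions are:

1. A random sorting of $N$-point clouds with distortion $O_d(\log N)$, which is optimal for every fixed $d\ge2$, and one with distortion $O(\log^4N)$ in all dimensions. Neither bound depends on the spread of the points.
2. The optimal distortion of consistent plans on $N$-atom measures, up to a factor of 4, in every dimension $d\ge2$. It is linear in $N$, and EST attains it.
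3. A polynomial lower bound for every metric of negative type on planar $N$-atom measures, and hence for every embedding into $L_1$.

## 2 Consistent Transport

### 2.1 Preliminaries

Let $\|\cdot\|$ be the Euclidean norm, and let $W_1(\mu,\nu)$ be the minimum of $\int\|x-y\|\,d\gamma$ over all plans $\gamma$ with marginals $\mu$ and $\nu$. By Kantorovich–Rubinstein duality, $W_1(\mu,\nu)=\|\mu-\nu\|_{\rm KR}$ for a norm on signed measures of total mass zero.

We write $\mathcal P_{\le N}(\mathbb R^d)$ for the probability measures with at most $N$ atoms. The subset $\mathcal P_{(N)}(\mathbb R^d)$ consists of the *clouds* $\frac1N\sum_{i=1}^N\delta_{x_i}$, with repetitions allowed. We put $H_n=1+\frac12+\dots+\frac1n$.

**Definition 2.1 (Consistent plans).** A *consistent family* on a class $\mathcal M$ of measures is a collection of random variables $X_\mu\sim\mu$, $\mu\in\mathcal M$, on one probability space. Its plan between $\mu$ and $\nu$ is the law of $(X_\mu,X_\nu)$, with cost
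$$\mathcal D(\mu,\nu)=\mathbb E\|X_\mu-X_\nu\|.$$
This is a metric, and $\mathcal D\ge W_1$. The *distortion* of the family is the least $D$ such that $\mathcal D\le D\,W_1$ on $\mathcal M$.

**Remark 2.2 (EST is consistent).** Draw $\theta\in\mathbb S^{d-1}$ and $t\in[0,1]$ uniformly and independently. Order the atoms of $\mu$ by $\theta\cdot x$, and let $X_\mu$ be the atom at quantile $t$. Ties have probability zero, so the law of $(X_\mu,X_\nu)$ is the EST plan with uniform directions. We measure its cost with exponent $p=1$, because no consistent family has finite distortion for $p>1$ (Section 3.2).

### 2.2 On sorting uniform discrete measures

A *hierarchy* is a sequence $(\Pi_j)_{j\in\mathbb Z}$ of countable partitions of $\mathbb R^d$, each refining the previous one. The cells of $\Pi_j$ inside a cell of $\Pi_{j-1}$ are its *children*. We use two random hierarchies, both depending on an integer $K\ge8$.

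* **Grid.** Let $a_k$, $k\in\mathbb Z$, be independent and uniform on $\{0,\dots,K-1\}^d$, and put $\xi_j=\sum_{k>j}K^{-k}a_k$. The cells of $\Pi_j$ are the cubes $\xi_j+K^{-j}(n+[0,1)^d)$, $n\in\mathbb Z^d$.
* **Random slices.** Let $\lambda$ be the isometry-invariant measure on hyperplanes, normalized so that those separating $x$ from $y$ have measure $\|x-y\|$. Hyperplanes arrive at times $t>0$ as a Poisson process of intensity $\lambda\otimes dt$. Those that have arrived by time $K^j$ generate $\Pi_j$.

In both cases, a given finite set almost surely lies in one cell for all sufficiently negative $j$, and is split into singletons for all sufficiently large $j$.

For every level $j$, cell $c\in\Pi_j$ and *label* $\ell\in\{1,\dots,N\}$, draw an independent exponential clock $e_j(\ell,c)$ of rate one. All clouds share the hierarchy and the clocks.

To sort a cloud, give all $N$ labels to a cell that contains it. Then pass the labels down as follows.

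> The *capacity* of a child is the number of points of the cloud in it. Go through the pairs $(\ell,c)$, where $\ell$ is a label of the parent and $c$ is a child, in increasing order of their clocks. Give $\ell$ to $c$ if $\ell$ is still free and $c$ is not yet full.

Eventually each occupied cell contains a single location, and holds as many labels as there are points at that location. Let $s_\ell(\mu)$ be the location that receives $\ell$. Then $(s_1(\mu),\dots,s_N(\mu))$ enumerates the cloud, and it does not depend on the starting cell.

**Theorem 2.3.** *There is an absolute constant $C$ with the following property. For all $d,N\ge2$, one of the two hierarchies, with a suitable $K$, satisfies*
$$W_1(\mu,\nu)\le\mathbb E\Big[\frac1N\sum_{\ell=1}^N\|s_\ell(\mu)-s_\ell(\nu)\|\Big]\le C\min\{d^3\log^2d,\ \log^3N\}\,\log N\cdot W_1(\mu,\nu)$$
*for all $\mu,\nu\in\mathcal P_{(N)}(\mathbb R^d)$.*

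Taking $X_\mu=s_\ell(\mu)$ with $\ell$ uniform gives a consistent family. As with EST, its plans are averages of permutation plans.

*Sketch of the proof.* The full proof is in Appendix A. It suffices to move one point. When the point crosses a wall, labels are displaced along chains of sibling cells, and each affected cell starts new chains among its children. A chain has logarithmic expected length in the number of children, so for large $K$ the decrease in scale outweighs the branching. Moreover, a chain rarely leaves the cells of the moving point when those cells hold most of the mass. This makes the sum over levels telescope to $\log N$. ∎

**Remark 2.4.** With the grid, one level requires looking up and sorting at most $K^dN$ clocks, where $K$ depends only on $d$. The expected number of relevant levels is $O_d(1+\log\Delta)$, where $\Delta$ is the ratio of the largest to the smallest nonzero distance in the cloud.

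The rule inside a cell produces a stable allocation in the sense of Gale and Shapley (1962). For the discrete ground metric, our sorting problem is the memoryless worker–task assignment problem (Berger et al., 2022; Kuszmaul, 2023). Logarithmically separated scales are used to control chains of reassignments in online matching by Meyerson et al. (2006). Telescoping mass ratios appear in Fakcharoenphol et al. (2004) and Chen et al. (2022).

### 2.3 On consistent plans for general discrete measures

**Theorem 2.5.** *Let $d\ge2$ and $N\ge1$.*

1. *Every consistent family on $\mathcal P_{\le N}(\mathbb R^d)$ has distortion at least $1+(N-1)/\pi$.*
2. *EST has distortion at most $1+4(N-1)/\pi$ on $\mathcal P_{\le N}(\mathbb R^d)$.*
3. *Every consistent family on $\mathcal P_{(N)}(\mathbb R^d)$ has distortion at least $1+\lfloor\log_2N\rfloor/\pi$.*

Part 3 shows that Theorem 2.3 is optimal in every fixed dimension, even among plans that do not come from sorting. It has the same order as the planar lower bound of Gartland and Ostrovskii (2026), but the proof is independent of theirs.

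*Sketch of the proof.* The full proof is in Appendix B. Split an atom into two halves that are very close together. Translating both halves causes as many long jumps of $X_\mu$ as translating the original atom. Rotating the pair by $\pi$ returns the same measure with the halves exchanged, which forces additional jumps between them. The two costs occur at different scales, so they add. We then freeze one half and split the other. Each round gains a constant and uses one more atom. ∎

### 2.4 On metrics that need not come from plans

**Definition 2.6.** A metric $\mathcal D$ has *negative type* if $\sum_{a,b}c_ac_b\,\mathcal D(\mu_a,\mu_b)\le0$ for all finite families of points $\mu_a$ and real numbers $c_a$ with $\sum_ac_a=0$.

Every metric induced by an embedding into $L_1$ or Hilbert space has negative type. So does the cost of a consistent family.

**Theorem 2.7.** *If $\mathcal D$ is a metric of negative type on $\mathcal P_{\le N}(\mathbb R^2)$ with $W_1\le\mathcal D\le D\,W_1$, then*
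$$D\ge N^{1/5}/30.$$

No argument on a fixed ground set of size polynomial in $N$ can prove this. On such a set, $W_1$ embeds into $L_1$ with distortion $O(\log N)$ (Charikar, 2002; Fakcharoenphol et al., 2004).

*Sketch of the proof.* The full proof is in Appendix C. Take a displacement of one atom that $\mathcal D$ stretches almost maximally. Place a tiny grid along it and differentiate $\mathcal D$ in the weights of the grid. The derivative is an $L_1$ norm. If no grid edge is stretched noticeably more, then the cuts of this norm mostly cross each row at most once. Such cuts barely detect a randomly signed sum of dipoles, which contradicts $\mathcal D\ge W_1$. Hence $O(D^4)$ additional atoms raise the maximal stretch by a constant, and this can happen only $O(D)$ times. ∎

Improving an almost maximal stretch is a classical method for Hilbert targets (Lang and Plaut, 2001). Monotone cuts come from Cheeger and Kleiner (2010) and Lee and Raghavendra (2010). Random signed test measures are used by Gartland and Ostrovskii (2026) and Gartland et al. (2026). Here we refine around only one edge in each round, shrinking mass and length together, which keeps the number of atoms small.

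## 3 Comparisons

### 3.1 Orders fixed in advance

Linear slices, nonlinear slices and space-filling curves chosen independently of the data all define a random total order on $\mathbb R^d$. No such order can satisfy Theorem 2.3.

To see this, let $Z$ consist of $N+1$ points of $\mathbb Z^2$ with diameter $O(\sqrt N)$. Matching $Z\setminus\{x\}$ to $Z\setminus\{y\}$ by rank moves $|\operatorname{rank}x-\operatorname{rank}y|$ points, each by at least 1. For every order, the mean of this number over pairs $x\ne y$ is $(N+2)/3$. The optimal matching has total cost $\|x-y\|=O(\sqrt N)$. So the distortion is at least of order $\sqrt N$.

### 3.2 Exponents $p>1$

The standard rotation argument excludes $p>1$ already for two points; compare Li and Anantharam (2019). For $M\ge2$, let $u_k$ be the unit vector of angle $\pi k/M$, and let $\mu_k=\frac12(\delta_{u_k}+\delta_{-u_k})$. Then $X_{\mu_k}=\pm u_k$.

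Since $\mu_M=\mu_0$ and $u_M=-u_0$, the sign must change at some step, which causes a jump of length at least 1. Hence $\mathbb E\|X_{\mu_{k+1}}-X_{\mu_k}\|^p\ge1/M$ for some $k$, while $W_p^p(\mu_k,\mu_{k+1})\le(\pi/M)^p$. The ratio is unbounded as $M\to\infty$.

### 3.3 Transport-based embeddings

The map $\mu\mapsto(s_\ell(\mu))_\ell$ is a permutation-invariant representation of a cloud by $Nd$ numbers. In the norm $\frac1N\sum_\ell\|\cdot\|$ it never contracts $W_1$, and Theorem 2.3 bounds its expected expansion.

It also applies to measures whose weights are multiples of $1/M$, with distortion $O_d(\log M)$. The proof of Theorem 2.5 shows that about $\log_2M$ atoms already force this loss. For unrestricted weights, Theorem 2.7 rules out a polylogarithmic guarantee for all sliced, tree-sliced and kernel metrics of negative type.

## 4 Conclusions

In every fixed dimension $d\ge2$, consistency costs a factor $\Theta_d(\log N)$ for clouds and $\Theta(N)$ for general discrete measures. The first rate is attained by sorting and the second by EST. Two exponents remain undetermined. The best dimension-free distortion of a sorting lies between the orders $\log N$ and $\log^4N$. The $L_1$ distortion of planar $N$-atom measures lies between the orders $N^{1/5}$ and $N$.

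## A Proof of Theorem 2.3: Sorting with logarithmic distortion

### A.1 Allocation inside one cell

A system of labels and capacities is *balanced* if the number of labels equals the total capacity. A *step* changes a balanced system in one of two ways:

* **(a)** it adds one label;
* **(b)** it lowers the positive capacity of one child $c_0$ by one.

We run the allocation rule on both systems with the same clocks. A child is *affected* if it receives different label sets in the two runs.

**Lemma A.1.** *Suppose that at most $q$ children have positive capacity, and let $H\ge H_q$.*

1. *In a step, each child gains at most one label and loses at most one.*
2. *In a step of type (a), the expected number of affected children is at most $H$.*
3. *Let $G$ be a set of at most two children, containing $c_0$ in case (b). Let $u$ be the fraction of the capacity of the balanced system that lies outside $G$. The expected number of affected children outside $G$ is at most $8Hu$.*

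*Proof.* Discard the children of capacity zero. If none remain, there is nothing to prove. Regard the clocks as times, and let $T_c$ be the time at which $c$ becomes full in the balanced run.

At any time, the modified run differs from the balanced run in exactly one of two ways:

* *State $\ell$:* it has one extra free label $\ell$, and the remaining capacities agree.
* *State $c$:* the free labels agree, and $c$ has one unit less of remaining capacity.

The initial state is the new label in case (a), and $c_0$ in case (b). State $\ell$ changes to state $c$ when the clock of $(\ell,c)$ rings before $T_c$. State $c$ lasts until $T_c$. At that time the balanced run gives $c$ its last label, the modified run rejects that label, and the label becomes the new state. All other rings act identically in the two runs. So each state $c$ is visited at most once, and only visited children can be affected. This proves part 1.

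Now condition on the record $\mathcal F$ of the balanced run, that is, the child and the assignment time $t_\ell$ of every label. The only constraint on the clock of an unassigned pair $(\ell,c)$ is that it exceeds $\min(t_\ell,T_c)$. The excesses are therefore independent exponentials of rate one. The clocks of a new label are unconstrained. Since no label becomes the state twice, every label state jumps at rate one to each child that is not yet full.

Put
$$\varphi(t)=\int_0^t\mathbb P(\text{the state at time }t'\text{ is a label}\mid\mathcal F)\,dt'\le t.$$
For $c\ne c_0$ and $t\le T_c$, the conditional probability of being in state $c$ just before $t$ equals $\varphi(t)$. In particular, $c$ is visited with conditional probability $\varphi(T_c)$. Different states at the same time are disjoint events. Hence the child with the $k$-th largest $T_c$ among those different from $c_0$ has $\varphi(T_c)\le1/k$. Thus $\sum_{c\ne c_0}\varphi(T_c)\le H$, which proves part 2.

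For part 3, let $n$ be the total capacity, and let $\zeta$ be the time of assignment number $\lceil n/2\rceil$ in the balanced run. Without conditioning, each pair of a free label and a non-full child rings at rate one. Before $\zeta$ there are at least $n/2$ free labels. So a child of capacity $n_c$ satisfies $n_c\ge\frac n2\,\mathbb E\min(T_c,\zeta)$, and
$$\sum_{c\notin G}\mathbb E\min(T_c,\zeta)\le2u.$$

Each assignment goes to a uniformly random non-full child. While some child outside $G$ is not full, the assignment goes outside $G$ with probability at least $1/3$. The expected number of assignments made during this period is therefore at most $3un$. By Markov's inequality, the event $E$ that $T_c>\zeta$ for some $c\notin G$ has probability at most $6u$. Finally,
$$\sum_{c\notin G}\varphi(T_c)\le\sum_{c\notin G}\min(T_c,\zeta)+H\mathbf 1_E,$$
and the right side has expectation at most $2u+6Hu\le8Hu$. ∎

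### A.2 Moving one point in a fixed hierarchy

Let $S$ be a multiset of $N-1$ points. Let $\mu$ and $\mu'$ be the clouds obtained by adding $x$ and $x'$ respectively, where $\delta=\|x-x'\|>0$. Write $C_j(z)$ for the cell of $z$ in $\Pi_j$, and $n(C)$ for the number of points of $S$ in $C$. Define
$$u_j(z)=1-\frac{n(C_j(z))}{n(C_{j-1}(z))}.$$
Here and below, such an expression is zero when its denominator vanishes. Since $(a-b)/a\le H_a-H_b$ for integers $a\ge b\ge0$ with $a>0$, every hierarchy satisfies
$$\sum_{j\in\mathbb Z}u_j(z)\le H_N.\tag{1}$$

Let $i$ be the first level that separates $x$ from $x'$. Put
$$v_i=1-\frac{n(C_i(x))+n(C_i(x'))}{n(C_{i-1}(x))},\qquad v_j=u_j(x)+u_j(x')\quad(j>i),$$
and
$$V=\sum_{j\ge i}4^{j-i}K^{-j}v_j.$$

**Lemma A.2.** *Suppose that each cloud occupies at most $q$ children of any cell, that $H\ge H_q$, and that $K\ge4H$. Suppose also that, for every $j$, any two points of $S\cup\{x,x'\}$ in one cell of $\Pi_j$ are within distance $RK^{-j}$. Then, in expectation over the clocks,*
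$$\mathbb E\sum_\ell\|s_\ell(\mu)-s_\ell(\mu')\|\le4\delta+256\,HKRV.$$

*Proof.* Let $L_C$ and $L'_C$ be the label sets of a cell $C$ for the two clouds. They agree at all levels before $i$. At a level $j\ge i$, call $C_j(x)$ and $C_j(x')$ *special*, and call the other cells *ordinary*. Let $I_j$ and $O_j$ be the sums of $|L_C\triangle L'_C|$ over the special and the ordinary cells respectively. Put $O_{i-1}=0$.

In each parent cell $C$ we join the two allocation problems by steps and reversed steps.

* If $C=C_{i-1}(x)$, two steps of type (b) suffice: lower the capacity of $C_i(x)$ for $\mu$, and that of $C_i(x')$ for $\mu'$.
* If $C$ is ordinary, the capacities agree. Exchanging one label for another takes two steps of type (a), so $|L_C\triangle L'_C|$ steps suffice.
* Suppose $C$ is special and contains $x$; the case of $x'$ is symmetric. Then $|L_C|=|L'_C|+1$. Choose $\ell\in L_C\setminus L'_C$, and use exchanges to turn $L_C$ into $L'_C\cup\{\ell\}$. Then lower the capacity of the child containing $x$, and remove $\ell$. This takes $|L_C\triangle L'_C|+1\le2|L_C\triangle L'_C|$ steps.

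The steps that produce level $j$ are determined by the clocks of earlier levels. So Lemma A.1 applies conditionally on those clocks.

By part 1 of that lemma, $I_i\le8$ and $I_j\le4I_{j-1}$ for $j>i$. Hence at most $4^{j-i+1}$ of the steps producing level $j$ take place in parents of special cells. For each of them, apply part 3 with $G$ the set of special children; then $u\le v_j$. For the steps in ordinary parents, apply part 2. This gives
$$\mathbb E O_j\le2H\,\mathbb EO_{j-1}+64H\,4^{j-i}v_j.$$
Multiply by $K^{-j}$ and sum over $j\ge i$. The sums converge because $O_j\le2N$. Since $2H/K\le1/2$, we obtain
$$\sum_{j\ge i}K^{-j}\,\mathbb EO_j\le128HV.\tag{2}$$

Consider a label with positions $z\ne z'$ in the two clouds, and let $j\ge i$ be the first level that separates them. If one of their two cells is ordinary, then the label is counted in $O_j$, and $\|z-z'\|\le RK^{1-j}$.

Otherwise both cells are special and have the same parent, so $j=i$. There are at most $I_i/2\le4$ such labels. Name the points $\{y,y'\}=\{x,x'\}$ so that $z\in C_i(y)$ and $z'\in C_i(y')$. If $(z,z')=(y,y')$, the label moves by $\delta$. If not, let $k>i$ be the first level with $z\notin C_k(y)$ or $z'\notin C_k(y')$. Then the label is counted in $O_k$, and $\|z-z'\|\le\delta+2RK^{1-k}$.

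The total movement is therefore at most $4\delta+2RK\sum_jK^{-j}O_j$. Now apply (2). ∎

### A.3 Averaging over the hierarchy

For a hyperplane $h$ separating $x$ from $x'$, we will define a hierarchy $\Pi^h$ in which $h$ is a wall at every level. Let $w_j^h=u_j(x)+u_j(x')$, computed in $\Pi^h$, and put
$$V_k^h=\sum_{j\ge k}4^{j-k}K^{-j}w_j^h.$$
By (1) and $K\ge8$,
$$\sum_{k\in\mathbb Z}K^kV_k^h=\sum_jw_j^h\sum_{k\le j}(4/K)^{j-k}\le4H_N.\tag{3}$$

When $h$ is a wall of level $i$ that separates $x$ from $x'$, the definition will ensure that
$$\Pi_j^h=\Pi_j\quad(j\ge i),\qquad C_{i-1}(x)\subset C^h_{i-1}(x)\cup C^h_{i-1}(x').\tag{4}$$
Then $v_j=w_j^h$ for $j>i$, and
$$v_i\le1-\frac{n(C_i(x))+n(C_i(x'))}{n(C^h_{i-1}(x))+n(C^h_{i-1}(x'))}\le w_i^h.$$
So (4) implies $V\le V_i^h$.

**The grid.** Suppose $x'=x+\delta e_a$ for a coordinate vector $e_a$. For $h=\{z:z_a=b\}$ with $x_a<b\le x'_a$, define $\Pi^h$ by replacing the $a$-th coordinate of every $\xi_j$ by $b$.

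If $h$ is a wall of level $i$, the first part of (4) holds because the grids are nested. For the second part, note that the $a$-th side of $C_{i-1}(x)$ has length $w=K^{1-i}$ and contains $x_a$, $b$ and $x'_a$. It therefore lies in $[b-w,b)\cup[b,b+w)$. These two intervals are the $a$-th sides of $C^h_{i-1}(x)$ and $C^h_{i-1}(x')$.

Bound $V$ by the sum of $V_k^h$ over all levels $k$ and all walls $h$ of level $k$ that separate $x$ from $x'$. These walls have intensity $K^k\,db$. For fixed $b$, the hierarchy $\Pi^h$ depends only on the other coordinates of the shifts, which are independent of these walls. Hence (3) gives $\mathbb EV\le4\delta H_N$.

We may take $R=\sqrt d$, $q=K^d$ and $H=1+d\log K$. The conditions $K\ge8$ and $K\ge4H$ hold for some $K=O(d\log d)$. Perform a general displacement one coordinate at a time, which loses a factor of at most $\sqrt d$. Lemma A.2 then gives
$$\mathbb E\sum_\ell\|s_\ell(\mu)-s_\ell(\mu')\|\le C\,d^3\log^2d\,\log N\,\|x-x'\|.$$

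**Random slices.** Let $\tau(z,z')$ be the first arrival time of a hyperplane separating $z$ from $z'$. Take
$$R=\max\tau(z,z')\,\|z-z'\|,$$
where the maximum is over distinct points of $S\cup\{x,x'\}$. This satisfies the hypothesis of Lemma A.2. It is the maximum of at most $N^2$ exponentials of rate one, so a union bound gives $\mathbb ER\le1+2\log N$. Removing a hyperplane can only increase $R$.

Define $\Pi^h$ by treating $h$ as present from time zero. If $h$ arrives in $(K^{i-1},K^i]$ and separates $x$ from $x'$, then (4) holds.

We use the Mecke formula (Last and Penrose, 2017, Chapter 4). For a Poisson process $\eta$ of intensity $\Lambda$ and a measurable $g\ge0$, it states that
$$\mathbb E\sum_{p\in\eta}g(p,\eta\setminus\{p\})=\int\mathbb E\,g(p,\eta)\,d\Lambda(p).$$
Bound $RV$ by the sum of $RV_k^h$ over all arrivals $(h,t)$ that separate $x$ from $x'$, where $K^{k-1}<t\le K^k$ and $R$ is computed without that arrival. The formula and (3) give
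$$\mathbb E[RV]\le\int_{h\text{ separates }x,x'}\mathbb E\Big[R\sum_kK^kV_k^h\Big]d\lambda(h)\le4\delta H_N(1+2\log N).$$
With $q=N$, $H=H_N$ and $K=\lceil8H_N\rceil$, Lemma A.2 yields
$$\mathbb E\sum_\ell\|s_\ell(\mu)-s_\ell(\mu')\|\le C\log^4N\,\|x-x'\|.$$

For arbitrary clouds $\mu$ and $\nu$, move the points one at a time along an optimal matching and add these bounds. This proves the upper bound of Theorem 2.3. The lower bound holds because matching by rank is a transport plan. ∎

## B Proof of Theorem 2.5: The optimal distortion of consistent plans

### B.1 An auxiliary result

We use Kirchheim's theorem (1994). If $f$ is a locally Lipschitz map from an open subset of $\mathbb R^n$ to a metric space, then at almost every $z$ there is a seminorm $|df_z|$ such that
$$\operatorname{dist}(f(z'),f(z''))=|df_z|(z'-z'')+o(\|z'-z\|+\|z''-z\|).$$
We call these points *regular*. If a smooth curve $\gamma$ is at a regular point at almost every time, then the distance between the images of its endpoints is at most $\int|df_{\gamma(t)}|(\gamma'(t))\,dt$.

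### B.2 Splitting an atom

For the lower bounds we may restrict to measures in a plane. Suppose the family has finite distortion $D$. Distances between random variables are taken in $L_1$.

For a finitely supported measure $\rho\ge0$ of mass $1-m<1$, let $f(z)=X_{\rho+m\delta_z}$, and define
$$\Phi(\rho)=\frac1m\operatorname*{ess\,sup}_{z\in\mathbb R^2}\big(|df_z|(e_1)+|df_z|(e_2)\big).$$
Since $W_1(\rho+m\delta_z,\rho+m\delta_{z'})=m\|z-z'\|$, we have $2\le\Phi(\rho)\le2D$.

**Lemma B.1.** *Suppose the family is defined on all measures $\rho+\frac m2(\delta_{z_1}+\delta_{z_2})$ with $z_1,z_2\in\mathbb R^2$. Then*
$$\Phi':=\sup_{w\in\mathbb R^2}\Phi\big(\rho+\tfrac m2\delta_w\big)\ge\Phi(\rho)+\frac2\pi.$$

*Proof.* **Step 1: localization.** Fix $\varepsilon\in(0,1)$. Choose a regular point $z_0\notin\operatorname{supp}\rho$ of $f$ at which the numbers $g_a=|df_{z_0}|(e_a)$ satisfy $g_1+g_2\ge m(\Phi(\rho)-\varepsilon)$. Let $r$ be the distance from $z_0$ to $\operatorname{supp}\rho$, with $r=1$ if $\rho=0$.

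Choose $0<h\le\varepsilon r/10$ so small that
$$\mathbb E\|f(z+he_a)-f(z)\|\ge h(g_a-\varepsilon m)\tag{5}$$
whenever $z$ and $z+he_a$ both lie in the square $Q=z_0+[0,h]^2$.

Let $U$ be the open disc of radius $3h$ about $z_0$. Let $\kappa$ map $U$ to $z_0$ and fix all other points. For $y\in U$ and $y'\in\operatorname{supp}\rho$, the choice of $h$ gives
$$(1-\varepsilon)\big(\|\kappa y-\kappa y'\|+3h\big)\le\|y-y'\|\le(1+\varepsilon)\|\kappa y-\kappa y'\|.\tag{6}$$

For $(z_1,z_2)\in U^2$, define the random variables
$$F=X_{\rho+\frac m2(\delta_{z_1}+\delta_{z_2})},\qquad A=\kappa(F),\qquad B=(\mathbf 1_{F=z_1},\mathbf 1_{F=z_2}).$$
We use $B$ only where $z_1\ne z_2$, and measure its values in the $\ell_1$ norm.

The map $F$ is Lipschitz, and so is $A$ by (6). Near a configuration with $z_1\ne z_2$, the value of $B$ can change only if that of $F$ moves by at least a fixed positive distance. So $B$ is locally Lipschitz there, by Markov's inequality.

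**Step 2: the costs add.** Let $(z_1,z_2)$ be regular for $F$, $A$ and $B$, and put $s=\|z_1-z_2\|/2<3h$. Let $v$ be one of the four coordinate vectors of $\mathbb R^4$. A small displacement $tv$ with $t>0$ moves one atom by $t$. Write $\Delta$ for the resulting change of a random variable. There are five cases.

* $F$ follows the moving atom. This has probability $m/2-O(t)$, because $B$ is locally Lipschitz. Here $\|\Delta F\|=t$, while $A$ and $B$ do not change.
* $F$ stays at the other atom in $U$. Nothing changes.
* $F$ passes between the two atoms in $U$. Then $\|\Delta F\|\ge2s-t$, $\Delta A=0$ and $\|\Delta B\|_1=2$.
* $F$ enters or leaves $U$. Then $\|\Delta B\|_1=1$, and (6) gives $\|\Delta F\|\ge(1-\varepsilon)(\|\Delta A\|+s)$.
* $F$ stays outside $U$. Then $\Delta F=\Delta A$ and $\Delta B=0$.

Taking expectations, dividing by $t$ and letting $t\to0$, we get
$$|dF|(v)\ge\frac m2+(1-\varepsilon)\big(|dA|(v)+s\,|dB|(v)\big).$$

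Now apply the definition of $\Phi'$ to each atom, with the other one fixed. By Fubini's theorem, $\sum_v|dF|(v)\le m\Phi'$ almost everywhere. Hence, almost everywhere,
$$m\Phi'\ge2m+(1-\varepsilon)\Big(\sum_v|dA|(v)+s\sum_v|dB|(v)\Big).\tag{7}$$

**Step 3: translation and rotation.** Take $(z_1,z_2)=(z+su_\phi,\,z-su_\phi)$, where $u_\phi=(\cos\phi,\sin\phi)$. For almost every $s\in(0,h)$, regularity and (7) hold for almost every $(z,\phi)\in Q\times[0,\pi]$. Fix such an $s$ and average (7) over $(z,\phi)$.

For a segment $[z,z+he_a]$ crossing $Q$, inequality (6) gives
$$\mathbb E\|f(z+he_a)-f(z)\|\le mh+(1+\varepsilon)\,\mathbb E\|A(z+he_a,z+he_a)-A(z,z)\|.$$
Separating the two halves by $\pm su_\phi$ changes the last expectation by $O(s)$, because $A$ is Lipschitz. Also, since $|dA|$ is a seminorm,
$$\sum_v|dA|(v)\ge|dA|(e_1,e_1)+|dA|(e_2,e_2).$$
Integrate the first term along the horizontal segments crossing $Q$, and the second along the vertical ones. By (5), the mean of $\sum_v|dA|(v)$ is at least
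$$\frac{m(\Phi(\rho)-2-3\varepsilon)}{1+\varepsilon}-O(s/h).$$

As $\phi$ runs from $0$ to $\pi$, the measure returns to itself, and so does the random variable $F$. The two components of $B$ are exchanged. They are indicators of disjoint events of probability $m/2$, so the initial and final values of $B$ are at distance $2m$. Each coordinate of the velocity of this curve has absolute value at most $s$. The mean of $s\sum_v|dB|(v)$ is therefore at least $2m/\pi$.

Insert both bounds into (7). Let $s\to0$, and then let $\varepsilon\to0$. ∎

*Proof of parts 1 and 3.* For part 1, start from $\rho=0$ and apply Lemma B.1 a total of $N-1$ times, each time choosing $w$ so that the supremum is almost attained. All measures involved have at most $N$ atoms. We obtain $2D\ge2+2(N-1)/\pi$.

For part 3, let $k=\lfloor\log_2N\rfloor$. Start from $m=2^k/N$ and $\rho=(1-m)\delta_0$, and apply the lemma $k$ times. All weights involved are multiples of $1/N$. We obtain $2D\ge2+2k/\pi$. ∎

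### B.3 The upper bound for EST

Let $Z=\operatorname{supp}\mu\cup\operatorname{supp}\nu$, so $|Z|\le2N$. For almost every $\theta$, the points of $Z$ have distinct projections. Join them in the order of their projections, and let $d_\theta$ be the distance along this path.

Then $d_\theta(x,y)\ge\|x-y\|$, and $(Z,d_\theta)$ is isometric to a subset of the line with the same order. The plan of direction $\theta$ is monotone, so it is optimal for $d_\theta$. If $\gamma$ is optimal for $W_1$, it follows that
$$\mathcal D(\mu,\nu)\le\int\mathbb E\,d_\theta(x,y)\,d\gamma(x,y).$$

Fix $x\ne y$ in $Z$. If the projection of $z\in Z$ lies between those of $x$ and $y$, let $p_\theta(z)$ be the point of $[x,y]$ with the same projection. These points occur in order along the segment, so
$$d_\theta(x,y)\le\|x-y\|+2\sum_{z\text{ between}}\|z-p_\theta(z)\|.$$

A point $z$ on the line through $x$ and $y$ contributes nothing. For any other $z$, the hyperplane through $z$ orthogonal to $\theta$ meets the plane of $x,y,z$ in a line of uniform direction. In polar coordinates $(r,\phi)$ about $z$, the expected value of its term in the sum is
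$$\frac1\pi\int_{[x,y]}r\,|d\phi|\le\frac{\|x-y\|}\pi.$$
There are at most $2N-2$ such points. Hence $\mathbb E\,d_\theta(x,y)\le(1+4(N-1)/\pi)\|x-y\|$, which proves part 2. ∎

## C Proof of Theorem 2.7: Polynomial distortion for metrics of negative type

### C.1 An inequality on a grid

Let $K$ be a positive even integer, and consider the grid graph on
$$G=\{0,\dots,3K\}\times\{1,\dots,K\}.$$
It has $K$ rows, $3K^2$ horizontal edges, and at most $6K^2$ edges in all. For an edge $e$, let $\partial e$ be the difference of the Dirac masses at its endpoints.

Let $E_0$ consist of the horizontal edges from $(i,j)$ to $(i+1,j)$ with $i$ even and $K\le i<2K$. These $K^2/2$ edges are pairwise disjoint. With independent uniform signs $\epsilon_e$, put
$$\zeta=\sum_{e\in E_0}\epsilon_e\,\partial e,\qquad\tau=\sum_{j=1}^K\big(\delta_{(3K,j)}-\delta_{(0,j)}\big).$$
Distinct grid points are at distance at least 1, so $\|\zeta\|_{\rm KR}=K^2/2$ for every choice of signs.

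**Lemma C.1.** *Let $\|\cdot\|_*$ be a norm of negative type on the signed measures of mass zero on $G$. Then*
$$\mathbb E\|\zeta\|_*+\frac32\|\tau\|_*\le\frac1{\sqrt K}\sum_e\|\partial e\|_*+\frac32\sum_{e\ \mathrm{horizontal}}\|\partial e\|_*.\tag{8}$$

*Proof.* A finite-dimensional norm of negative type has a representation $\|v\|_*=\int|\langle v,u\rangle|\,d\sigma(u)$ with a positive measure $\sigma$ (Bretagnolle et al., 1966). So it suffices to prove (8) for the seminorms $|\langle\cdot,u\rangle|$, where $u:G\to\mathbb R$.

Decompose $u$ into its level sets. Then $|\langle v,u\rangle|\le\int|\langle v,\mathbf 1_{u>t}\rangle|\,dt$, with equality when $v=\partial e$. So it suffices to treat $u=\mathbf 1_S$ for $S\subset G$.

Let $P$ be the number of edges cut by $S$, and let $h_j$ be the number of cut edges in row $j$. Let $c_j\in\{0,1\}$ be the parity of $h_j$. Then $|\langle\tau,\mathbf 1_S\rangle|\le\sum_jc_j$. The rows with $h_j\ge2$ contribute to $|\langle\zeta,\mathbf 1_S\rangle|$ at most
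$$\sum_{h_j\ge2}h_j\le\frac32\sum_j(h_j-c_j).$$

The rows with $h_j=1$ contribute a sum of at most $K$ independent signs, whose expected absolute value is at most $\sqrt K$. We claim that $P\ge K$ if this sum is nonempty. In that case some row is cut exactly once, at an edge of $E_0$. That row has at least $K$ points in $S$ and at least $K$ points outside $S$. If every row is cut, the claim is clear. Otherwise $\mathbf 1_S$ is constant on some row. The two rows then differ in at least $K$ columns, and each of these columns contains a cut edge. This proves the claim.

So the rows with $h_j=1$ always contribute at most $P/\sqrt K$ in expectation. Altogether,
$$\mathbb E|\langle\zeta,\mathbf 1_S\rangle|\le\frac P{\sqrt K}+\frac32\sum_jh_j-\frac32|\langle\tau,\mathbf 1_S\rangle|,$$
which is (8). ∎

### C.2 Increasing the maximal stretch

Let $\mathcal D$ and $D\ge1$ be as in Theorem 2.7. For $0\le n\le N-1$, define
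$$L_n=\sup\frac{\mathcal D(\rho+m\delta_a,\ \rho+m\delta_b)}{m\|a-b\|}\in[1,D].$$
The supremum is over $a\ne b$, $m\in(0,1]$, and measures $\rho\ge0$ of mass $1-m$ with at most $n$ atoms.

Choose an even $K$ with $576D^2\le K\le578D^2$, and let $M=|G|\le4K^2$.

**Lemma C.2.** *If $n+M\le N-1$, then $L_{n+M}\ge L_n+1/18$.*

*Proof.* Fix $0<L<L_n$, and choose $\rho,m,a,b$ whose ratio exceeds $L$. Let $(e,e^\perp)$ be an orthonormal basis with $e$ in the direction of $b-a$. For a positive integer $J$, put
$$s=\frac{\|a-b\|}{3KJ},\qquad\beta_z=\frac1K\sum_{j=1}^K\delta_{z+jse^\perp}.$$
We have $W_1(\delta_z,\beta_z)\le Ks$ and $\mathcal D\le D\,W_1$. So for large $J$,
$$\mathcal D(\rho+m\beta_a,\ \rho+m\beta_b)>Lm\|a-b\|.$$

Divide $[a,b]$ into $J$ equal pieces. By the triangle inequality, one piece $[z,z+3Kse]$ satisfies
$$\mathcal D(\rho+m\beta_z,\ \rho+m\beta_{z+3Kse})>3KLms.\tag{9}$$

Identify $(i,j)\in G$ with the point $z+s(ie+je^\perp)$. Let $f(w)=\rho+mw$ for probability measures $w$ on $G$. This is a Lipschitz map from a simplex into $(\mathcal P_{\le N}(\mathbb R^2),\mathcal D)$. The two measures in (9) are the images of the endpoints of a segment with displacement $\tau/K$.

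Contract this segment slightly towards the center of the simplex, so that it lies in the relative interior. By Fubini's theorem and Kirchheim's theorem, we can then translate it slightly so that almost all its points are regular for $f$. The strict inequality (9) survives both changes. Hence there is a regular interior point $w$ with $|df_w|(\tau/K)>3KLms$.

Set $\|v\|_*=|df_w|(v)/(ms)$. For all $v,v'$ of mass zero,
$$\|v-v'\|_*=\lim_{t\downarrow0}\frac{\mathcal D(f(w+tv),\,f(w+tv'))}{mst}.$$
This has four consequences.

* $\|v\|_*\ge\|v\|_{\rm KR}$, computed on the unit grid, because $\mathcal D\ge W_1$. In particular $\|\cdot\|_*$ is a norm, and $\|\zeta\|_*\ge K^2/2$.
* The norm has negative type, since the defining inequalities pass to the limit.
* $\|\tau\|_*\ge3K^2L$, by the choice of $w$.
* For every edge, the difference of its two Dirac masses has norm at most $L_{n+M}\le D$. Indeed, a small transfer of mass along an edge moves one atom and leaves fixed a measure with at most $n+M$ atoms.

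Insert these bounds into (8) and divide by $K^2$:
$$\frac12+\frac92L\le\frac{6D}{\sqrt K}+\frac92L_{n+M}\le\frac14+\frac92L_{n+M}.$$
Letting $L\uparrow L_n$ proves the lemma. ∎

*Proof of Theorem 2.7.* Let $k=\lfloor(N-1)/M\rfloor$. Applying Lemma C.2 a total of $k$ times gives $D\ge L_{kM}\ge1+k/18$, so $k+1\le18D$. Therefore
$$N\le(k+1)M\le18D\cdot4\cdot578^2D^4<(30D)^5.\qquad∎$$
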